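# Learning the Learning Rate on Shuffled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of exponential weights, viewed as a function of the learning rate, can have several valleys with high ridges between them. The LLR algorithm therefore tries out a whole grid of learning rates, and pays a polylogarithmic factor for doing so. We ask whether the ridges are caused by the loss vectors themselves or only by their order, and show that it is the order. For arbitrary bounded loss vectors in random order, and hence for all exchangeable data, the expected regret is unimodal in the learning rate $\eta\in[0,1]$ up to a factor of seven. We also show that $\Theta(\ln T)$ learning rates are necessary and sufficient to approximate its minimum over $T$ rounds, uniformly in the number of experts $K$. Our main result is that on such data the learning rate need not be searched for. The unmodified AdaHedge algorithm, which only ever lowers its learning rate, has expected regret at most an absolute constant times the sum of $\ln(K)/\eta$ and the expected regret of any fixed $\eta\le 1$.

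## 1 Introduction

In the Hedge setting [2], a learner divides a unit of weight among $K$ experts in each of $T$ rounds. Having chosen the weights $w_t$, the learner sees the losses $\ell_t\in[0,1]^K$ and pays $h_t=w_t\cdot\ell_t$. With $L_t=\ell_1+\dots+\ell_t$ and $L_t^*=\min_kL_t^k$, the *regret* is $\mathcal R_T=\sum_th_t-L_T^*$. Exponential weights with *learning rate* $\eta$ plays $w_t^k\propto e^{-\eta L_{t-1}^k}$, and its regret $\mathcal R_T^\eta$ satisfies

$$\Delta_T^\eta\le\mathcal R_T^\eta\le\Delta_T^\eta+\frac{\ln K}{\eta},\tag{1}$$

where $\Delta_T^\eta$ is an observable quantity called the cumulative mixability gap (see Section 2).

The usual way to tune $\eta$ is to balance the two terms on the right. Cesa-Bianchi *et al.* [3] do this with a variance bound on the gap. *AdaHedge* [4] uses the gap itself, and lowers the learning rate as the gap accumulates. Koolen, Van Erven and Grünwald [1] showed that balancing can fail. Their Figure 1 displays data on which the curve $\eta\mapsto\mathcal R_T^\eta$ has two valleys, and AdaHedge misses the deeper one. Their *LLR* algorithm keeps returning to higher learning rates, and guarantees

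$$\mathcal R_T=O\Big(\ln(K)\,\ln^{1+\varepsilon}(1/\eta)\,\mathcal R_T^\eta\Big)\tag{2}$$

for all $\eta$ between a data-dependent threshold and $1$, and $\mathcal R_T=O(\ln(K)/\eta)$ below the threshold. It uses a grid of $O(\ln K\ln T)$ learning rates. The same authors ask how small a set of learning rates can be while still approximating $\min_\eta\mathcal R_T^\eta$.

Other work on easy data mostly uses different benchmarks. FlipFlop [4] and SMART [5] compete with the regret of the single rate $\eta=\infty$. For independent and identically distributed (IID) losses, second-order bounds imply fast rates under Bernstein conditions [6, 7], and even the worst-case anytime tuning has regret $O(\ln(K)/\alpha)$ when the best expert leads by $\alpha$ per round in expectation [8]. See also [9] for learning the rate in statistical problems. These stochastic bounds are stated through parameters of the source, and can be far above the regret that a good fixed rate achieves on it. Work on data in random order [10, 11] likewise studies rates over classes of problems.

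The example in [1] depends on a careful arrangement of its rounds. This suggests a question: *is there any collection of loss vectors for which the learning rate remains hard to tune after the rounds are shuffled?*

**Main Contribution** We show that there is none. Let $\ell_1,\dots,\ell_T$ be exchangeable. This covers every IID source, and every fixed data set in uniformly random order. Write $r(\eta)=\mathbb E\,\mathcal R_T^\eta$. We first show that this curve has no high ridges:

$$r(\eta)\le3\,r(\eta_1)+4\,r(\eta_2)\qquad\text{for all }0\le\eta_1\le\eta\le\eta_2\le1.\tag{3}$$

We also answer the question of [1] for the expected regret on such data. About $\log_2T$ learning rates approximate $\min_{[0,1]}r$ within a factor $4$ for every $K$, and order $\ln T$ are needed for any constant factor.

Our main result is that AdaHedge finds the valley without any search. There is an absolute constant $C$ such that its regret satisfies

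$$\mathbb E\,\mathcal R_T^{\rm ah}\le C\inf_{0<\eta\le1}\Big(\mathbb E\,\Delta_T^\eta+\frac{\ln K}{\eta}\Big).\tag{4}$$

To compare with (2), let $\eta^\circ=2C\ln(K)/\mathbb E\,\mathcal R_T^{\rm ah}$. Then (1) and (4) give $\mathbb E\,\mathcal R_T^{\rm ah}\le2C\,r(\eta)$ for $\eta\in[\eta^\circ,1]$, while $\mathbb E\,\mathcal R_T^{\rm ah}\le2C\ln(K)/\eta$ for $\eta<\eta^\circ$. This has the form of the LLR guarantee, with both logarithmic factors removed. We prove (4) for LLR as well.

For an IID source with a unique best expert, (4) becomes a purely multiplicative comparison with the long-run regret of the best fixed rate. It also shows that AdaHedge adapts to the effective size of the expert class, although $\ln K$ is built into its tuning. For example, its expected regret on a shuffled classification problem of VC dimension $d$ is $O(\sqrt{dT}+\ln K)$.

**Scope** All our guarantees hold in expectation. The competing rate may depend on the data set, but not on the realised order. The constants in (3) are small, but our proof of (4) gives a constant of order $10^{22}$, which we have not tried to reduce. The content of (4) is that the constant depends on neither $K$, $T$ nor the data.

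**Outline** Section 2 fixes notation. Section 3 studies the shape of the regret curve, and Section 4 proves (4). Section 5 is a discussion. The additional material contains two examples and the longer proofs.

## 2 Exponential Weights and AdaHedge

We first collect some facts about fixed learning rates, and then describe the tuning that we analyse.

### 2.1 The Hedge Setting

Throughout, $K\ge2$. For $x\in\mathbb R^K$ let $\Psi(x)=\ln\sum_ke^{x_k}$, and let $p(x)=\nabla\Psi(x)$ be the corresponding probability vector. The second derivative of $\Psi$ at $x$ in direction $z$ is $\operatorname{Var}_{p(x)}(z)$, the variance of $z_k$ when $k\sim p(x)$. The *oscillation* of a vector is its largest entry minus its smallest. We use three elementary facts.

- **(P1)** If $y$ has oscillation at most $c$, then $e^{-c}\le p_k(x+y)/p_k(x)\le e^c$. Variances under $p(x+y)$ and $p(x)$ therefore differ by at most a factor $e^c$.
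- **(P2)** $(p(x)-p(y))\cdot(x-y)\ge0$, because $\Psi$ is convex.
- **(P3)** $p(x)\cdot x\ge\max_kx_k-\ln K$, because $\Psi(x)-p(x)\cdot x$ is the entropy of $p(x)$.

Exponential weights plays $w_t^\eta=p(-\eta L_{t-1})$. Its *mix loss* is $m_t^\eta=-\frac1\eta\ln\sum_kw_t^{\eta,k}e^{-\eta\ell_t^k}$, and its *mixability gap* is $\delta_t^\eta=w_t^\eta\cdot\ell_t-m_t^\eta\in[0,1]$. Let $\Delta_T^\eta=\sum_t\delta_t^\eta$. The mix losses telescope, so

$$\mathcal R_T^\eta=\Delta_T^\eta+\Phi_T^\eta,\qquad\Phi_T^\eta=-\frac1\eta\ln\Big(\frac1K\sum_ke^{-\eta(L_T^k-L_T^*)}\Big)\in\Big[0,\frac{\ln K}\eta\Big].$$

Here $\Phi_T^\eta$ is non-increasing in $\eta$ by the power mean inequality, and $\eta\Phi_T^\eta$ is non-decreasing. We define all quantities at $\eta=0$ by continuity.

The mixability gap compares the mix loss with the loss before the update. We also need the comparison with the loss after the update, which we call the *backward gap*:
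$$\tilde\delta_t^\eta=m_t^\eta-w_{t+1}^\eta\cdot\ell_t.$$

**Lemma 2.1.** *For $\eta\in[0,1]$ we have $\frac12\delta_t^\eta\le\tilde\delta_t^\eta\le2\delta_t^\eta$ and $\delta_t^\eta\le\eta\operatorname{Var}_{w_t^\eta}(\ell_t)$.*

*Proof.* Let $V(\lambda)$ be the variance of $\ell_t$ under $p(-\eta L_{t-1}-\lambda\eta\ell_t)$. Taylor's formula gives

$$\delta_t^\eta=\eta\int_0^1(1-\lambda)V(\lambda)\,d\lambda,\qquad\tilde\delta_t^\eta=\eta\int_0^1\lambda V(\lambda)\,d\lambda.\tag{5}$$

The derivative $V'$ is $-\eta$ times a third central moment, so $|V'|\le\eta V$. Integration by parts gives
$$|\tilde\delta_t^\eta-\delta_t^\eta|=\eta\,\Big|\int_0^1\lambda(1-\lambda)V'(\lambda)\,d\lambda\Big|\le\eta\min\{\delta_t^\eta,\tilde\delta_t^\eta\}.$$
The last claim follows from $V(\lambda)\le e^\lambda V(0)$ and $\int_0^1(1-\lambda)e^\lambda d\lambda<1$. □

For random losses we abbreviate
$$D(\eta)=\mathbb E\,\Delta_T^\eta,\qquad\tilde D(\eta)=\mathbb E\sum_t\tilde\delta_t^\eta,\qquad\phi(\eta)=\mathbb E\,\Phi_T^\eta,\qquad B(\eta)=D(\eta)+\frac{\ln K}\eta.$$
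Thus $r=D+\phi$, and $B$ is the benchmark in (4).

### 2.2 The AdaHedge Strategy

Following [1], we allow the AdaHedge tuning to be used in only a subset $\mathcal A$ of the rounds. Whether $t\in\mathcal A$ may be any function of $\ell_1,\dots,\ell_{t-1}$. In round $t\in\mathcal A$, the *AdaHedge strategy* plays $p(-\eta_t^{\rm ah}L_{t-1})$, where

$$\eta_t^{\rm ah}=\frac{\ln K}{\Delta_{t-1}^{\rm ah}},\qquad\Delta_t^{\rm ah}=\sum_{j\in\mathcal A,\ j\le t}\delta_j^{\rm ah},$$

and $\delta_j^{\rm ah}\in[0,1]$ is the mixability gap in round $j$ at rate $\eta_j^{\rm ah}$. An infinite rate is understood as a limit.

AdaHedge itself uses every round, and satisfies $\mathcal R_T^{\rm ah}\le2\Delta_T^{\rm ah}$ [4, Lemma 3]. LLR spends the other rounds on its grid, and by [1, Lemma 3.4] satisfies

$$\mathcal R_T^{\rm llr}\le c\,\Delta_T^{\rm ah}+(\log_2K+1)/8+1,\tag{6}$$

where $c$ depends only on its parameter $\pi^{\rm ah}$. For both algorithms it therefore suffices to bound $\Delta_T^{\rm ah}$.

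## 3 The Shape of the Regret Curve

The regret is the sum of a gap term and a mix loss term, and the latter is monotone in $\eta$. For exchangeable data their difference is monotone too, provided that we use the backward gap. The proof uses the leave-one-out symmetry familiar from stability analysis [12], which has also been applied to the generalisation error of Gibbs posteriors [13].

**Lemma 3.1.** *For exchangeable losses,*

$$\tilde D(\eta)-\phi(\eta)=\mathbb E\,L_T^*-\sum_{t=1}^T\frac1t\,\mathbb E\big[w_{t+1}^\eta\cdot L_t\big],\tag{7}$$

*and this quantity is non-decreasing in $\eta$.*

*Proof.* The mix losses sum to $L_T^*+\Phi_T^\eta$, so $\sum_t\tilde\delta_t^\eta-\Phi_T^\eta=L_T^*-\sum_tw_{t+1}^\eta\cdot\ell_t$. The vector $w_{t+1}^\eta$ is a symmetric function of $\ell_1,\dots,\ell_t$. Under the expectation we may therefore replace $\ell_t$ by $L_t/t$. Finally, the derivative of $w_{t+1}^\eta\cdot L_t$ in $\eta$ is $-\operatorname{Var}_{w_{t+1}^\eta}(L_t)\le0$. □

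**Theorem 3.2.** *Suppose the losses are exchangeable, and let all learning rates lie in $[0,1]$.*

1. *If $\eta_1\le\eta\le\eta_2$, then $r(\eta)\le3r(\eta_1)+4r(\eta_2)$.*
2. *For every $\gamma\ge1$ we have $r(\eta/\gamma)\le\max\{4,3\gamma-2\}\,r(\eta)$.*
3. *If $D(\eta)=6\phi(\eta)$, or if $\eta=1$ and $D(1)\le6\phi(1)$, then $r(\eta)\le7\min_{[0,1]}r$.*

*Proof.* For $\eta\le\eta'$, Lemmas 2.1 and 3.1 give

$$D(\eta)\le2\tilde D(\eta)\le2\big(\tilde D(\eta')+\phi(\eta)-\phi(\eta')\big)\le4D(\eta')+2\phi(\eta)-2\phi(\eta').\tag{8}$$

Add $\phi(\eta)$ to both sides. Part 1 follows by taking $\eta'=\eta_2$ and using $\phi(\eta)\le\phi(\eta_1)\le r(\eta_1)$. Part 2 follows by applying the same inequality to the pair $\eta/\gamma\le\eta$ and using $\phi(\eta/\gamma)\le\gamma\phi(\eta)$.

In part 3 we have $r(\eta)\le7\phi(\eta)$. Every $\eta'\le\eta$ has $r(\eta')\ge\phi(\eta')\ge\phi(\eta)$. By (8), every $\eta'>\eta$ has $r(\eta')\ge D(\eta')\ge(D(\eta)-2\phi(\eta))/4=\phi(\eta)$. □

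By continuity, a rate as in part 3 always exists. So a balance condition at a single rate certifies that the rate is nearly optimal among all others.

Part 2 complements [1, Lemma 3.3]. For arbitrary sequences, that lemma controls the effect of *raising* the rate by a factor $\gamma$, at a cost that includes a factor $K^{\gamma-1}$. This is why the LLR grid has order $\ln K$ points per octave. On exchangeable data, *lowering* the rate has a cost that does not involve $K$.

**Theorem 3.3.** *Let $\mathcal E=\{0\}\cup\{2^{-j}:0\le j\le\lceil\log_2T\rceil\}$. For every $K$ and all exchangeable losses,*
$$\min_{\mathcal E}r\le4\min_{[0,1]}r.$$
*Conversely, fix $\lambda\ge1$. A set $\mathcal E\subseteq[0,1]$ with $\min_{\mathcal E}r\le\lambda\min_{[0,1]}r$ for all $K$ and all IID sources has $\Omega_\lambda(\ln T)$ elements.*

*Proof.* If $\eta\ge1/T$, then $\mathcal E$ meets $[\eta/2,\eta]$, and part 2 of Theorem 3.2 applies. If $0<\eta<1/T$, let $g_k=L_T^k-L_T^*$. By (P1),
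$$\Phi_T^\eta=\frac1\eta\int_0^\eta p(-bg)\cdot g\,db\ge e^{-1}\mathcal R_T^0,$$
so $r(0)\le e\,r(\eta)$. The converse is proved in Section A.2. □

The sources in Section A.2 have a valley at any prescribed location in a wide range, with regret larger by an unbounded factor on both sides. So the choice of learning rate still matters on IID data, and (4) cannot be obtained by always playing $\eta=1$.

## 4 Analysis of AdaHedge

Lemma 3.1 does not apply to AdaHedge, whose learning rate depends on the order of the past losses. The gap $\delta_t^\eta$ can change substantially when $\eta$ changes by a factor $1+1/\ln K$, and AdaHedge might conceivably follow such a narrow peak as it moves. We have to exclude this without a union bound over a grid.

We first split the cumulative loss into a drift and a noise term, and show that one good fixed rate certifies that the noise has little effect (Lemma 4.1). We transfer this to lower rates with amplified noise (Lemma 4.2), and then to all lower rates simultaneously (Lemma 4.3). This yields an inequality for every decreasing data-dependent tuning (Lemma 4.4). Two applications of that inequality prove the main result (Theorem 4.5).

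### 4.1 Drift and Noise

Given the multiset of loss vectors, an exchangeable sequence is in uniformly random order. It therefore suffices to treat fixed vectors $z_1,\dots,z_T$ in random order. Let $k^*$ be an expert with the smallest total loss, and subtract $z_i^{k^*}$ from every entry of $z_i$. This changes neither the weights, the gaps nor the regret. Now each $z_i$ has oscillation at most $1$, its entry $k^*$ is zero, and $g=\sum_iz_i$ has non-negative entries.

We generate the order from independent arrival times $U_1,\dots,U_T$, uniform on $[0,1]$. For $s\in[0,1]$ let

$$X(s)=-\sum_{i:\,U_i\le s}z_i,\qquad N(s)=\sum_i\big(s-\mathbf 1\{U_i\le s\}\big)z_i,$$

so that $X(s)=N(s)-sg$. The *noise* $N(s)$ is a sum of independent centred vectors.

An item that has not arrived by time $s$ does so at rate $1/(1-s)$, and these items sum to $(1-s)g+N(s)$. Hence every bounded predictable process $u(s)\in\mathbb R^K$ satisfies

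$$\mathbb E\sum_iu(U_i)\cdot z_i=\mathbb E\int_0^1\Big(u(s)\cdot g+\frac{u(s)\cdot N(s)}{1-s}\Big)ds.\tag{9}$$

Fix a competing rate $\eta\in(0,1]$ and write $B=B(\eta)$. We measure the effect of the noise at this rate by
$$\chi(s)=\frac1\eta\Big(\mathbb E\,\Psi\big(\eta X(s)\big)-\Psi(-\eta sg)\Big),$$
which is non-negative by Jensen's inequality. The next four lemmas are proved in Sections B.1–B.4. In them $C$ denotes an absolute constant, which may change from line to line.

**Lemma 4.1.** *We have $\int_0^1\chi(s)\frac{ds}s\le3B$. For every $s$, we also have $\chi(s)\le B$ and $\mathbb E\max_kX_k(s)\le B$.*

We now give the noise and the drift separate coefficients, and set
$$\nu_s(a,b)=p\big(aN(s)-bg\big)\cdot N(s).$$
The following comparison uses Lindeberg's replacement method, whose application to log-partition functions is well known (see e.g. [14]). Here (P1) makes the third-order error multiplicative, so that no additive error accumulates over the $T$ replacements.

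**Lemma 4.2.** *Let $0<s<1$, $0<b\le\eta/2$ and $\kappa=8\sqrt{s(1-s)\eta/b}$. If $|a|\le\frac12$ and $\kappa|a|\le\eta$, then*
$$\mathbb E\,\big|\nu_s(a,b)-\nu_s(0,b)\big|\le\kappa\,\chi(b/\eta).$$

Fix the constants
$$\zeta=10^{-2},\qquad\epsilon=\zeta^2,\qquad A=1+1/\epsilon,\qquad\gamma=64A^2,$$
let $\beta=\eta/\gamma$, and consider the random family of weights
$$\mathcal P_s=\big\{p\big(aN(s)-bg\big):0\le a\le\beta,\ 0\le b\le\beta s\big\}.$$
It contains the exponential weights at time $s$ for all rates up to $\beta$, and also their noiseless versions. Convexity lets us control the whole family through a few fixed pairs $(a,b)$. As with offset complexities [15], the noise is bounded by a small multiple of the drift plus a remainder.

**Lemma 4.3.** *There are random variables $W_s,Z_s\ge0$ with*
$$\int_0^1\frac{\mathbb E\,W_s}s\,ds\le CB,\qquad\int_0^1\frac{\mathbb E\,Z_s}{1-s}\,ds\le CB,$$
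*such that, for all $0<s<1$, all $u,v\in\mathcal P_s$ and all $\tau\ge0$,*

$$(u-v)\cdot N(s)\le\epsilon s\,(u+v)\cdot g+W_s,\tag{10}$$

$$u\cdot N(s)\le2\epsilon(1-s)^{1/8}\tau+Z_s\qquad\text{whenever }u\cdot X(s)\ge-\tau.\tag{11}$$

### 4.2 Two Potentials

Let $S(w)\in[0,1]$ be the entropy of $w$ divided by $\ln K$. Let $f$ be one of the two concave functions
$$f_1(S)=S,\qquad f_2(S)=\min\{S,(1+S)/4\}.$$
They agree for $S\le\frac13$, but $f_1(1)=1$ and $f_2(1)=\frac12$. For $\tau>0$ define
$$F(x,\tau)=\max_w\big\{w\cdot x+\tau f(S(w))\big\},$$
where $w$ ranges over probability vectors. The objective is strictly concave, and we call its maximiser $u(x,\tau)$. Since $f$ is a minimum of affine functions with slopes in $[\frac14,1]$, the minimax theorem gives

$$u(x,\tau)=p(\eta'x)\quad\text{for some }\eta'\in\Big[\frac{\ln K}\tau,\frac{4\ln K}\tau\Big].\tag{12}$$

For $f_1$ we have $\eta'=\ln(K)/\tau$ and $F(x,\tau)=\Psi(\eta'x)/\eta'$.

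**Lemma 4.4.** *Let $\tau_0=4\ln(K)/\beta$, and let $\tau_0\le\tau_1\le\dots\le\tau_T$, where $\tau_t$ is any function of $\ell_1,\dots,\ell_t$. Define the non-negative quantities*

$$\begin{aligned}d_t&=F(-L_t,\tau_{t-1})-F(-L_{t-1},\tau_{t-1})+u(-L_{t-1},\tau_{t-1})\cdot\ell_t,\\c_t&=(\tau_t-\tau_{t-1})\,f\big(S(u(-L_t,\tau_{t-1}))\big).\end{aligned}$$

*Then, for both choices of $f$,*
$$\mathbb E\sum_{t=1}^T(d_t+c_t)\le\big(f(1)+0.04\big)\,\mathbb E\,\tau_T+CB.$$

For $f_1$, the term $d_t$ is the mixability gap at rate $\ln(K)/\tau_{t-1}$. AdaHedge increases $\tau_t$ by exactly this amount, so the terms $d_t$ alone use up nearly all of the right-hand side. There is then little room for the terms $c_t$, which means that most of the gap arises when the weights have low entropy. But $f_2$ shows that at most about half of it can arise there. Both conclusions can hold only if $\mathbb E\,\tau_T=O(B)$. We now make this precise.

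### 4.3 The Main Result

**Theorem 4.5.** *There is an absolute constant $C$ such that, for all $K$ and $T$, all exchangeable losses in $[0,1]^K$, and every rule for choosing $\mathcal A$,*
$$\mathbb E\,\Delta_T^{\rm ah}\le C\inf_{0<\eta\le1}\Big(\mathbb E\,\Delta_T^\eta+\frac{\ln K}\eta\Big).$$
*Consequently AdaHedge satisfies (4). So does LLR, with a constant that depends only on $\pi^{\rm ah}$.*

*Proof.* Fix $\eta$ and take $\tau_t=\max\{\tau_0,\Delta_t^{\rm ah}\}$. Call round $t$ *late* if $t\in\mathcal A$ and $\Delta_{t-1}^{\rm ah}\ge\tau_0$. In a late round,
$$\eta_t^{\rm ah}=\ln(K)/\tau_{t-1}\le\tfrac14\qquad\text{and}\qquad\tau_t-\tau_{t-1}=\delta_t^{\rm ah}.$$
Let $w=p(-\eta_t^{\rm ah}L_{t-1})$ and $w^+=p(-\eta_t^{\rm ah}L_t)$. Call a late round *cold* if $S(w^+)\le\frac14$, and *warm* otherwise. Let $\Delta_{\rm c}$ and $\Delta_{\rm w}$ be the sums of $\delta_t^{\rm ah}$ over the cold and the warm rounds. Each gap is at most $1$, so

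$$\Delta_{\rm c}+\Delta_{\rm w}\ge\tau_T-\tau_0-1.\tag{13}$$

First take $f=f_1$. Then $d_t=\delta_t^{\rm ah}$ in every late round, and $c_t\ge\delta_t^{\rm ah}/4$ in every warm round. Lemma 4.4 gives

$$\mathbb E\,\Delta_{\rm c}+\tfrac54\,\mathbb E\,\Delta_{\rm w}\le1.04\,\mathbb E\,\tau_T+CB.\tag{14}$$

Next take $f=f_2$. In a cold round, Gibbs' inequality and (P1) give
$$S(w)\le\frac1{\ln K}\sum_kw_k\ln\frac1{w_k^+}\le e^{1/4}S(w^+)\le\frac13.$$
We have $f_2\le f_1$, with equality at $S(w)$ and $S(w^+)$. Hence $w$ and $w^+$, which are the maximisers for $f_1$, are also the maximisers for $f_2$, with the same values of $F$. So $d_t=\delta_t^{\rm ah}$ in every cold round, and Lemma 4.4 gives

$$\mathbb E\,\Delta_{\rm c}\le0.54\,\mathbb E\,\tau_T+CB.\tag{15}$$

Adding $\frac45$ times (14) to $\frac15$ times (15), and using (13), we obtain
$$\mathbb E\,\tau_T-\tau_0-1\le0.94\,\mathbb E\,\tau_T+CB.$$
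Since $\tau_0\le4\gamma B$ and $B\ge\ln2$, it follows that $\mathbb E\,\Delta_T^{\rm ah}\le\mathbb E\,\tau_T\le CB$. For general exchangeable losses, average this inequality over the multiset. The regret bounds follow from $\mathcal R_T^{\rm ah}\le2\Delta_T^{\rm ah}$, from (6), and from $B\ge\ln K$. □

We record two consequences, for the original losses in $[0,1]^K$.

**Corollary 4.6.** *For an IID source with a unique expert of smallest mean loss,*
$$\sup_T\mathbb E\,\mathcal R_T^{\rm ah}\le C\inf_{0<\eta\le1}\ \lim_{T\to\infty}\mathbb E\,\mathcal R_T^\eta.$$
*For arbitrary exchangeable losses, with $G_t=\mathbb E\max_k\big(\frac tTL_T^k-L_t^k\big)$,*
$$\mathbb E\,\mathcal R_T^{\rm ah}\le C\Big(\ln K+\sum_{t=1}^T\frac{G_t}t\Big).$$

*Proof.* In the first case $\mathbb E\,\Phi_T^\eta\to\ln(K)/\eta$, by the law of large numbers and bounded convergence. As $\Delta_T^\eta$ is non-decreasing in $T$, the benchmark $B(\eta)$ at every horizon is at most $\lim_T\mathbb E\,\mathcal R_T^\eta$.

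For the second claim, insert $w_{t+1}^\eta\cdot L_t\ge L_t^*$ in (7) at $\eta=1$. This gives $\tilde D(1)\le\ln K+\sum_tG_t/t$. By Lemma 2.1, $B(1)\le3\ln K+2\sum_tG_t/t$. □

Suppose, for example, that the experts are classifiers from a class of VC dimension $d\ge1$, evaluated by $0/1$ loss on an arbitrary shuffled data set. Hoeffding's comparison of sampling with and without replacement [17] and the standard uniform deviation bound [18] give $G_t=O(\sqrt{dt})$. So AdaHedge has expected regret $O(\sqrt{dT}+\ln K)$, without being told anything about the class. Its worst-case bound is $O(\sqrt{T\ln K}+\ln K)$.

## 5 Discussion

Returning to high learning rates, as LLR does, protects against an unfavourable order of the data. Once the order is random, the expected regret curve has a single valley up to constants, and balancing the two terms of (1) locates it. This requires no margin condition, no Bernstein condition and no independence between the experts. The algorithms are unchanged, so they keep their guarantees for adversarial data.

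Three questions remain. We do not know the best constant in (4), which we expect to be far below the one in our proof. We compete only with $\eta\le1$, although LLR also competes with $\eta=\infty$ on every sequence [1]. Finally, our comparator does not see the order of the data. Does (4) remain true with the infimum over $\eta$ inside the expectation?

# Additional Material

## A Examples

### A.1 The Results Fail Without Shuffling

We use the alternating losses of [1, Appendix A]. Let $K=2$, let $T$ be large and even, and let $n=\lceil\ln T\rceil$. Each loss vector is $(0,1)$ or $(1,0)$. The lead $x_t=L_t^2-L_t^1$ first alternates between $0$ and $1$ for $2n^2$ rounds. It then climbs to $n$, alternates between $n$ and $n+1$, and returns to $0$ in the last $n$ rounds.

For bounded $\eta$, (5) and (P1) give $\delta_t^\eta=\Theta(\eta e^{-\eta x_{t-1}})$. Also $\Phi_T^\eta=0$. Hence
$$\mathcal R_T^0=0,\qquad\mathcal R_T^{1/n}=\Omega(T/\ln T),\qquad\mathcal R_T^1=O(\ln^2T),$$
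which violates (3).

For AdaHedge, $\Delta_1^{\rm ah}=\frac12$, so all later rates are bounded. In any later round with $\eta_t^{\rm ah}x_{t-1}=O(1)$, the square of $\Delta^{\rm ah}$ grows by $\Omega(1)$. The opening phase therefore brings the rate down to $O(1/n)$, after which this condition always holds. So $\Delta_T^{\rm ah}=\Omega(\sqrt T)$ while $B(1)=O(\ln^2T)$, which violates the bound of Theorem 4.5.

### A.2 IID Sources with a Valley at a Prescribed Rate

**Proposition A.1.** *For all sufficiently large $T$ and every $\theta\in[T^{-1/8},1]$, there is an IID source with $K=O(\ln^4T)$ experts such that*

1. *$r(\theta/4)\le8\ln(K)/\theta$;*
2. *$r(\eta)\ge\min\{\ln(K)/(8\eta),\,T/6\}$ for all $\eta\in[0,1]$;*
3. *$r(\eta)\ge\ln(K)\ln(T)/(1000\,\theta)$ whenever $650\,\theta\le\eta\le1$.*

*Proof.* Let $d=\lceil\log_2\log_2T\rceil$ and $K=16^d$. In each round draw a uniform index $I\in\{1,\dots,d\}$ and an independent uniform sign $\xi$. One expert has constant loss $\frac12$. For each $\sigma\in\{2^{-j}:2\le j\le2^d+1\}$ and each $y\in\{-1,1\}^d$, one expert has loss
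$$\tfrac12+\sigma y_I\xi+\theta\sigma^2.$$
The remaining $K-4^d-1$ experts always have loss $1$.

*Part 1.* Every expert satisfies $\mathbb E(\ell^k-\frac12)^2\le\frac2\theta\mathbb E(\ell^k-\frac12)$. By Lemma 2.1 and $L_T^*\le T/2$,
$$D(\eta)\le\frac{2\eta}\theta\,\mathbb E\sum_t\big(w_t^\eta\cdot\ell_t-\tfrac12\big)\le\frac{2\eta}\theta\,r(\eta).$$
For $\eta=\theta/4$, this and (1) give $r(\eta)\le2\ln(K)/\eta$.

*Part 2.* All but a fraction $2^{-d}$ of the experts trail the best one by at least $T/2$. So for $\eta\ge2d/T$,
$$\Phi_T^\eta\ge-\frac1\eta\ln\big(2^{-d}+e^{-\eta T/2}\big)\ge\frac{(d-1)\ln2}\eta\ge\frac{\ln K}{8\eta}.$$
At $\eta=2d/T$ the right-hand side exceeds $T/6$. Monotonicity of $\Phi_T^\eta$ covers all smaller rates.

*Part 3.* Let $\Gamma_t=t/2-\mathbb E\,L_t^*\ge0$. Let $Y$ be the sum of the signs $\xi$ over those of the first $t$ rounds in which $I=1$. For $t\ge d$ we have $\mathbb EY^2=t/d$ and $\mathbb EY^4\le4(t/d)^2$, so Hölder's inequality gives $\mathbb E|Y|\ge\frac12\sqrt{t/d}$. Optimising over $y$ for a fixed $\sigma$ yields
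$$\Gamma_t\ge\tfrac12\sigma\sqrt{td}-\theta\sigma^2t=\frac d\theta\,x\big(\tfrac12-x\big),\qquad\text{where }x=\theta\sigma\sqrt{t/d}.$$
The available $\sigma$ include all powers of two in $[1/T,1/4]$. For large $T$ and $t\in[\sqrt T,T]$, one of them gives $x\in[\frac16,\frac13]$. For these $t$ we thus have $\Gamma_t\ge d/(18\theta)\ge\ln(K)/(54\theta)$.

By (7) and (P3),
$$\tilde D(\eta)\ge-\Gamma_T+\sum_{t=1}^T\frac1t\Big(\Gamma_t-\frac{\ln K}\eta\Big).$$
Moreover $\tilde D(\eta)\le2r(\eta)$, and $\Gamma_T\le r(\eta)$ because every expert has mean loss at least $\frac12$. For large $T$ it follows that
$$3r(\eta)\ge\frac{\ln K}{54\theta}\cdot\frac{\ln T}3-\frac{2\ln K\ln T}\eta,$$
which implies the claim. □

*Proof of the converse in Theorem 3.3.* Let $T$ be large in terms of $\lambda$. For the source with parameter $\theta$, the set $\mathcal E$ must contain a rate with $r(\eta)\le8\lambda\ln(K)/\theta$. By parts 2 and 3, this rate lies in $[\theta/(64\lambda),650\,\theta]$. As $\theta$ ranges over $[T^{-1/8},1]$, we can choose $\Omega_\lambda(\ln T)$ of these intervals that are disjoint. □

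## B Proofs

We use the setting and the normalisation of Section 4.1.

### B.1 Proof of Lemma 4.1

Let $X^{(i)}(s)$ be $X(s)$ with item $i$ omitted, and define
$$\rho(s)=\sum_i\mathbb E\Big[\Big(p\big(\eta X^{(i)}(s)\big)-p\big(\eta X^{(i)}(s)-\eta z_i\big)\Big)\cdot z_i\Big].$$
The $i$-th term is the conditional expectation, given $U_i=s$, of $\delta_t^\eta+\tilde\delta_t^\eta$ for the round $t$ in which item $i$ arrives. So $\rho\ge0$, and by Lemma 2.1,
$$\int_0^1\rho(s)\,ds=D(\eta)+\tilde D(\eta)\le3B.$$
Conditioning the $i$-th term of $N(s)$ on whether $U_i\le s$ gives

$$\mathbb E\big[p(\eta X(s))\cdot N(s)\big]=s(1-s)\rho(s).\tag{16}$$

By convexity, $\Psi(\eta X(s))-\Psi(-\eta sg)\le\eta\,p(\eta X(s))\cdot N(s)$. Hence $\chi(s)\le s\rho(s)$, which proves the integral bound.

Next, telescoping the mix losses gives
$$\frac1\eta\Psi(\eta X(s))=\frac{\ln K}\eta+\sum_t\delta_t^\eta-\sum_tw_t^\eta\cdot\ell_t,$$
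where both sums run over the rounds played by time $s$. By (9), (16) and $g\ge0$, the last sum has non-negative expectation. Therefore $\mathbb E\,\Psi(\eta X(s))\le\eta B$. The two remaining claims follow from $\Psi(x)\ge\max_kx_k$, which also gives $\Psi(-\eta sg)\ge0$. □

### B.2 Proof of Lemma 4.2

We may assume $a\ne0$. The function
$$\psi(a)=\Psi(aN(s)-bg)-\Psi(-bg)-a\,\nu_s(0,b)$$
is convex, with $\psi(0)=\psi'(0)=0$ and $\psi'(a)=\nu_s(a,b)-\nu_s(0,b)$. Hence $|a\psi'(a)|\le\psi(2a)-\psi(a)\le\psi(2a)$. Write
$$J_s(a,b)=\mathbb E\,\Psi(aN(s)-bg)-\Psi(-bg).$$
Since $\mathbb E\,\nu_s(0,b)=0$, we obtain

$$\mathbb E\,|\nu_s(a,b)-\nu_s(0,b)|\le J_s(2a,b)/|a|.\tag{17}$$

Put $s'=b/\eta\le\frac12$ and $a'=\kappa|a|\le\eta$. With independent copies $U_i'$ of the arrival times, let
$$y_i=2a\big(s-\mathbf 1\{U_i\le s\}\big)z_i,\qquad y_i'=a'\big(s'-\mathbf 1\{U_i'\le s'\}\big)z_i.$$
These vectors are independent and centred, and have oscillation at most $1$. For a fixed $x$ and a centred $y$,
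$$\mathbb E\,\Psi(x+y)-\Psi(x)=\mathbb E\int_0^1(1-\lambda)\operatorname{Var}_{p(x+\lambda y)}(y)\,d\lambda.$$
Let $V=\operatorname{Var}_{p(x)}(z_i)$. Then (P1) gives

$$\begin{aligned}\mathbb E\,\Psi(x+y_i)-\Psi(x)&\le2e\,a^2s(1-s)V,\\\mathbb E\,\Psi(x+y_i')-\Psi(x)&\ge\frac1{2e}\,a'^2s'(1-s')V\ge\frac{16}e\,a^2s(1-s)V.\end{aligned}$$

As $e^2<8$, it follows that $\mathbb E\,\Psi(x+y_i)\le\mathbb E\,\Psi(x+y_i')$ for every $x$. Replacing the $y_i$ by the $y_i'$ one at a time, each time conditioning on the other summands, shows that $J_s(2a,b)\le J_{s'}(a',b)$.

Finally, $J_{s'}(\cdot,b)$ is convex and vanishes at $0$, so
$$J_{s'}(a',b)\le\frac{a'}\eta J_{s'}(\eta,\eta s')=\kappa|a|\,\chi(s').$$
Together with (17), this proves the lemma. □

### B.3 Proof of Lemma 4.3

Write $N=N(s)$, and let $u=p(aN-bg)\in\mathcal P_s$. Take any $a'\in\mathbb R$ and $b'\ge b$, and let $u'=p(a'N-b'g)$. By (P2) and $g\ge0$,

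$$(a'-a)\big(\nu_s(a',b')-u\cdot N\big)\ge(b'-b)(u'-u)\cdot g\ge-(b'-b)\,u\cdot g.\tag{18}$$

**Inequality (10).** Apply (18) with $b'=\beta s$ and $a'=\pm A\beta$. In both cases $|a'-a|\ge\beta/\epsilon$, so
$$\nu_s(-A\beta,\beta s)-\epsilon s\,u\cdot g\ \le\ u\cdot N\ \le\ \nu_s(A\beta,\beta s)+\epsilon s\,u\cdot g.$$
This proves (10) with $W_s=\nu_s(A\beta,\beta s)-\nu_s(-A\beta,\beta s)$, which is non-negative by (P2).

Lemma 4.2 applies to both pairs $(\pm A\beta,\beta s)$, because here $\kappa\le8\sqrt\gamma$ and $8\sqrt\gamma\,A\beta=\eta$. It gives $\mathbb E\,W_s\le16\sqrt\gamma\,\chi(s/\gamma)$. By Lemma 4.1,
$$\int_0^1\frac{\mathbb E\,W_s}s\,ds\le48\sqrt\gamma\,B.$$

**Inequality (11).** Let $n=\lceil\epsilon^{-1}(1-s)^{-1/8}\rceil$, let $b_j=j\beta s/n$ for $j=1,\dots,n$, and set
$$Z_s=2\sum_{j=1}^n|\nu_s(2\beta,b_j)|.$$
Choose $j$ with $0\le b_j-b\le\beta s/n$, and apply (18) with $(a',b')=(2\beta,b_j)$. This gives
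$$u\cdot N\le\frac{Z_s}2+\frac sn\,u\cdot g.$$
If $u\cdot X(s)\ge-\tau$, then $s\,u\cdot g\le\tau+u\cdot N$. Since $n\ge2$, we get $u\cdot N\le Z_s+2\tau/n$, which implies (11).

**The expectation of $Z_s$.** For the pair $(2\beta,b_j)$ we have $\kappa\le8\sqrt{(1-s)\gamma n}$. Since $(1-s)n\le2/\epsilon\le\gamma/256$, the condition $2\beta\kappa\le\eta$ holds. Lemmas 4.2 and 4.1 give

$$\mathbb E\,|\nu_s(2\beta,b_j)-\nu_s(0,b_j)|\le8\sqrt{(1-s)\gamma n}\,B.\tag{19}$$

It remains to bound $\nu_s(0,b_j)=q\cdot N(s)$, where $q=p(-b_jg)$ is not random. This variable has mean zero and variance $s(1-s)\sigma^2$, where $\sigma^2=\sum_i(q\cdot z_i)^2$.

We estimate $\sigma$ at time $\frac12$, where $q\cdot N(\frac12)$ is a Rademacher sum with coefficients $q\cdot z_i/2$. Khintchine's inequality [19] states that the mean absolute value of a Rademacher sum is at least $1/\sqrt2$ times its standard deviation. By symmetry, and because $\max_kX_k\ge X_{k^*}=0$,
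$$\frac\sigma{4\sqrt2}\le\mathbb E\big(q\cdot N(\tfrac12)\big)^+\le\mathbb E\max_kX_k(\tfrac12)+\tfrac12\,q\cdot g\le B+\frac{\ln K}{b_j}\le\frac{2\gamma nB}s.$$
The third step uses Lemma 4.1 and (P3). The last step uses $b_j\ge\eta s/(\gamma n)$ and $\ln(K)/\eta\le B$. Hence
$$\mathbb E\,|\nu_s(0,b_j)|\le12\gamma nB\sqrt{(1-s)/s}.$$
Adding (19) and summing over $j$, we find
$$\mathbb E\,Z_s\le40\gamma n^2B\sqrt{\frac{1-s}s}\le\frac{160\gamma}{\epsilon^2}\,B\,s^{-1/2}(1-s)^{1/4}.$$
The function $s^{-1/2}(1-s)^{-3/4}$ is integrable on $(0,1)$, which completes the proof. □

### B.4 Proof of Lemma 4.4

We have $d_t\ge0$ because $u(-L_{t-1},\tau_{t-1})$ is a candidate in the maximum that defines $F(-L_t,\tau_{t-1})$. In the same way,
$$0\le c_t\le F(-L_t,\tau_t)-F(-L_t,\tau_{t-1}).$$
Let $\tau(s)$ be the value of $\tau_t$ after the rounds played by time $s$, and put
$$u(s)=u\big(X(s),\tau(s)\big),\qquad v(s)=u\big(-(1-\zeta)sg,\tau(s)\big).$$
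Both lie in $\mathcal P_s$, by (12) and the choice of $\tau_0$.

Now sum over $t$, drop the term $-F(0,\tau_0)\le0$, and apply (9) to the left limits of $u(s)$. Since $L_T=g$, this gives

$$\mathbb E\sum_t(d_t+c_t)\le\mathbb E\Big[F(-g,\tau_T)+\int_0^1u(s)\cdot g\,ds+\int_0^1\frac{u(s)\cdot N(s)}{1-s}\,ds\Big].\tag{20}$$

**The noise integral.** The point mass on $k^*$ shows that $F(X(s),\tau(s))\ge0$. As $f\le1$, it follows that $u(s)\cdot X(s)\ge-\tau_T$. By (11) and $\int_0^1(1-s)^{-7/8}ds=8$,

$$\mathbb E\int_0^1\frac{u(s)\cdot N(s)}{1-s}\,ds\le16\epsilon\,\mathbb E\,\tau_T+CB.\tag{21}$$

**The drift integral.** Each of $u(s)$ and $v(s)$ does at least as well as the other in its own maximisation problem. Adding these two inequalities cancels the entropy terms and gives
$$\big(u(s)-v(s)\big)\cdot\big(N(s)-\zeta sg\big)\ge0.$$
Combining this with (10) and $\epsilon=\zeta^2$, we obtain

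$$u(s)\cdot g\le\frac{1+\zeta}{1-\zeta}\,v(s)\cdot g+\frac{W_s}{\zeta(1-\zeta)s}.\tag{22}$$

We bound the integral of $v(s)\cdot g$ for each realisation, by a be-the-leader argument [16]. Let
$$Q(s)=\min_w\Big\{(1-\zeta)s\,w\cdot g+\tau(s)\big(f(1)-f(S(w))\big)\Big\}.$$
The unique minimiser is $v(s)$, and $Q(0)=0$. Between arrivals, $Q'(s)=(1-\zeta)\,v(s)\cdot g$. At an arrival $Q$ cannot decrease, because $\tau$ does not decrease and $f(S(w))\le f(1)$. Hence

$$(1-\zeta)\int_0^1v(s)\cdot g\,ds\le Q(1)\le f(1)\tau_T-F(-g,\tau_T),\tag{23}$$

where the second inequality uses $g\ge0$.

Since $F(-g,\tau_T)\ge0$, inequalities (22) and (23) and Lemma 4.3 give
$$\mathbb E\Big[F(-g,\tau_T)+\int_0^1u(s)\cdot g\,ds\Big]\le\frac{1+\zeta}{(1-\zeta)^2}\,f(1)\,\mathbb E\,\tau_T+CB.$$
Insert this and (21) in (20). The lemma follows because $(1+\zeta)/(1-\zeta)^2<1.031$, $16\epsilon<0.002$ and $f(1)\le1$. □
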